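\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{F_\beta}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Metastability, Freezing Time, and an Arrhenius Law for
Blahut--Arimoto Dynamics with Analytic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
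\maketitle

\begin{abstract}
We determine how long the Blahut--Arimoto (BA) iteration stays near a smooth output law before moving towards a singular one. The setting is squared error on $\R^d$, inverse temperature $\beta\to\infty$, and a source density $p$ that continues analytically, with controlled growth, to the tube $|\Im z|<a$. The initial density is any fixed $q_0$ with $\KL(p\|q_0)<\infty$. There are four main results.
(i) The iterates approach $p$ in total variation in one step and remain there for $e^{\theta\beta}$ steps, for every $\theta<8a^2$.
(ii) If $p$ has a singularity at distance $a$, in a precise Fourier sense, this exponent is exact. For every $\theta>8a^2$, all iterates after step $e^{\theta\beta}$ are doubly exponentially small on a set whose source probability is bounded below.
(iii) Suppose $d=1$ and the nearest singularities are finitely many poles of maximal order $\nu$. With $T_\beta\asymp\beta^{-4(\nu-1)}e^{8a^2\beta}$, the distance $\|q_n-p\|_{\TV}$ tends to $0$ if and only if $n/T_\beta\to0$, and to $1$ if and only if $n/T_\beta\to\infty$.
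(iv) In that case, at times of order $T_\beta$, every local limit of the iterates is a von Mises ripple, of wavelength asymptotic to $\pi/(2a\beta)$.
The results cover Cauchy, Student, logistic and hyperbolic secant sources. They also cover arbitrarily small perturbations of a Gaussian source, although for the Gaussian itself the smooth stage never ends.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Blahut--Arimoto (BA) iteration~\cite{Blahut,Arimoto} is the standard method for computing rate-distortion functions. Convergence of its free energy is classical~\cite{Csiszar,CT}, and on finite alphabets much is known about its speed~\cite{Nakagawa,Hayashi}. Wang~\cite{Wang} organises the local theory around the relaxation kernel $\G$, the Hessian of the free energy at the optimum. That paper divides the trajectory into an entry stage and a contraction stage, and presents the Gaussian law as the attractor for a Gaussian source.

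Other continuous sources pose a difficulty. Under squared error, the optimal output law of a real source is discrete unless the Shannon lower bound is attained~\cite{Fix,Rose}. Yet every iterate started from a density is a density. This raises two questions. First, how many steps pass before the iterates begin to look singular? Second, which feature of the source sets that number? Bounds on the free energy do not settle these questions, because some smooth laws are almost optimal. Linearisation at the optimum does not settle them either, because the iterates are still far from it.

\medskip
We answer both questions for analytic sources at low temperature. Let $a$ be the distance from the real domain to the nearest complex singularity of the source density. The smooth stage lasts
\[
T_\beta=\exp\bigl((8a^2+o(1))\,\beta\bigr)
\]
steps. This is an Arrhenius law with activation energy $8a^2$. We call the loss of the smooth state \emph{freezing}.

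\subsection{Main Contributions}

All statements concern the exact discrete iteration on $\R^d$ under squared error, as $\beta\to\infty$, from a fixed density with $\KL(p\|q_0)<\infty$. The source is analytic in the sense of Assumption~\ref{ass:analytic}.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Metastability} (Section~\ref{sec:smooth}). For every $\theta<8a^2$,
\[
\max_{1\le n\le e^{\theta\beta}}\|q_n-p\|_{\TV}\to0 .
\]
Stopping rules based on the free energy or on the step size halt during this stage, even with exponentially small tolerances.

\item \textbf{Arrhenius law in every dimension} (Section~\ref{sec:arrhenius}). Suppose the singularity is visible in the sense of Assumption~\ref{ass:sing}. For $\theta>8a^2$ and all $n\ge e^{\theta\beta}$,
\[
q_n\le p\,\exp(-e^{c\beta})
\]
on a set of source probability at least $w(\theta)>0$, where $w(\theta)\to1$ as $\theta\to\infty$.

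\item \textbf{Freezing time up to constants} (Section~\ref{sec:exact}). On the line, for poles of maximal order $\nu$ (Assumption~\ref{ass:pole}),
\[
\|q_n-p\|_{\TV}\to0\iff n\ll T_\beta,
\qquad
\|q_n-p\|_{\TV}\to1\iff n\gg T_\beta,
\]
where $T_\beta\asymp\beta^{-4(\nu-1)}e^{8a^2\beta}$. One pair of poles thus freezes almost all of the mass on a single time scale.

\item \textbf{Shape of the transition} (Section~\ref{sec:shape}). Under the same assumption and for $n\asymp T_\beta$, the ratio $q_n/p$ is locally of the form $e^{B\cos(ky+\alpha)}/I_0(B)$, with $k\sim4a\beta$ and $B>0$.
\end{enumerate}

\subsection{Relation to Prior Work}

\paragraph{Spectral theory of BA}
The local analyses in~\cite{Nakagawa,Wang}, and the critical slowing down studied in~\cite{Agmon}, concern iterates near the optimum. The sequel~\cite{Wang2} assumes a smooth positive fixed point. We study the stage in which the iterates are smooth and the optimum is not. The relaxation kernel suggests our time scale (Remark~\ref{rem:kernel}), but the proofs use no result of~\cite{Wang}.

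\paragraph{High resolution and discreteness}
The Shannon lower bound is asymptotically tight under weak conditions~\cite{LinderZamir,Koch}; see also~\cite{Kostina}. For the related capacity problem, Abbott and Machta~\cite{AbbottMachta} derived heuristically a scaling law for the number of atoms from the exponentially small cost of a fine comb. These results describe the optimum. Our proofs follow the trajectory and do not use the structure of the optimum.

\paragraph{Deconvolution}
Under squared error, BA is the EM or Richardson--Lucy iteration for Gaussian deconvolution; see~\cite{YENM}. It is a familiar observation that this iteration looks smooth at first and develops spikes later~\cite{Zech,PV}. Pouchol and Verdier~\cite{PV} explain the spikes through sparsity of the optimum. We know of no earlier determination of the time at which they appear in the present setting.

\paragraph{Methods}
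Lemma~\ref{lem:entropy} is due to Csisz\'ar and Tusn\'ady~\cite{Csiszar,CT}. Testing analyticity with Gaussian wave packets is the method of the FBI transform~\cite{Sjostrand}. Deducing slow motion from a small energy excess parallels the work of Bronsard and Kohn~\cite{BK} on interfaces. The new step is to represent $\log(q_n/q_m)$ by a holomorphic function and to prove that this function is large.

\subsection{Organisation}

Section~\ref{sec:setup} fixes the notation and assumptions. Section~\ref{sec:smooth} proves metastability. Section~\ref{sec:residual} studies the residual that accumulates along the iteration. Sections~\ref{sec:arrhenius}--\ref{sec:shape} contain the freezing theorems. Section~\ref{sec:models} treats Gaussian sources and explicit models, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:average} proves an averaging lemma, and Appendix~\ref{app:shape} proves the shape theorem.

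\section{Setup}
\label{sec:setup}

We first recall the iteration and its basic entropy inequality. We then describe the admissible sources and the scales attached to them.

\subsection{BA Operator and Free Energy}

The distortion is $|x-y|^2$ on $\R^d$. Put $t=1/(2\beta)$, and let $\gamma_t$ be the density of $\mathcal N(0,tI)$.

\begin{definition}[BA operator]
For a probability law $q$, set
\[
Z_q=q*\gamma_t,\qquad r_q=(p/Z_q)*\gamma_t,\qquad
\T q=r_q\,q,\qquad \F(q)=\KL(p\|Z_q).
\]
The Gibbs kernel is $K_q(x,dy)=\gamma_t(x-y)q(dy)/Z_q(x)$, and $\T q$ is its $p$-mixture.
\end{definition}

If $p$ has finite differential entropy, $\F$ differs by a constant from the usual free energy $-\E_p\log\int e^{-\beta|X-y|^2}q(dy)$. In that case $\F^*=\inf_q\F(q)$ is the excess of $\min_D\{R(D)+\beta D\}$ over the value given by the Shannon lower bound.

We fix a density $q_0$, independent of $\beta$, with $\KL(p\|q_0)<\infty$, and put $q_{n+1}=\T q_n$. We use $\|p-q\|_{\TV}=\frac12\int|p-q|$. The words ``in probability'' refer to $p$. Limits are taken as $t\to0$, and estimates are asserted for small $t$. Constants $c,C>0$ do not depend on $t$ or $n$.

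\begin{lemma}[Entropy inequality]\label{lem:entropy}
Let $\F(\tilde q)<\infty$ and $\mu=\T\tilde q$. For every $q$,
\begin{align}
\KL(\mu\|\T q)+\F(q)&\le\KL(\mu\|q)+\F(\tilde q),\label{eq:entropy}\\
\KL(\T\tilde q\|\tilde q)+\F(\T\tilde q)&\le\F(\tilde q).\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
Let $\pi=p\otimes K_{\tilde q}$, whose marginals are $p$ and $\mu$. Let $J$ be its divergence from $\mu(dy)\gamma_t(x-y)dx$. Apply the chain rule in both orders to the divergence of $\pi$ from $q(dy)\gamma_t(x-y)dx$:
\[
\KL(\mu\|q)+J=\F(q)+\KL(\pi\|p\otimes K_q)\ge\F(q)+\KL(\mu\|\T q).
\]
The choice $q=\tilde q$ gives $\KL(\mu\|\tilde q)+J=\F(\tilde q)$, and \eqref{eq:entropy} follows. The choice $q=\mu$ gives $J\ge\F(\mu)$, and \eqref{eq:descent} follows.
\end{proof}

\subsection{Analytic Sources}

The first assumption is in force throughout.

\begin{assumption}[Analyticity]\label{ass:analytic}
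The source density is $p(x)=e^{-\kappa|x|^2/2}g(x)$, where $\kappa\ge0$ and $g$ is positive on $\R^d$ and holomorphic in the tube $|\Im z|<a$. For each $b<a$,
\[
|g(z)|\le C_b\,g(x)\qquad\text{whenever }x\in\R^d,\ |\Re z-x|\le1,\ |\Im z|\le b .
\]
\end{assumption}

In particular, for real $x,u$ and $|y|\le b<a$,
\begin{equation}\label{eq:basic}
g(x+u)\le Ce^{C|u|}g(x),\qquad p(x)\ge ce^{-C|x|^2},\qquad |p(x+iy)|\le C_b\,p(x).
\end{equation}
For $s\ge0$ define the windowed Fourier transform
\[
P_s(\omega)=\int p(x)\,e^{i\omega\cdot x-s|x|^2/2}\,dx .
\]
Shifting the contour by $ib\,\omega/|\omega|$ gives
\begin{equation}\label{eq:Pdecay}
|P_s(\omega)|\le C_b\exp\bigl(-b|\omega|+sb^2/2\bigr),\qquad b<a .
\end{equation}

To prove freezing we need a singularity at distance $a$. We use one of the next two conditions. The first says that the rate in \eqref{eq:Pdecay} is attained near some point, which we take as the origin.

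\begin{assumption}[Visible singularity]\label{ass:sing}
For all sufficiently small $\sigma>0$,
\[
\liminf_{K\to\infty}\frac1K\log\sup_{|\omega|\ge K}|P_{\sigma K}(\omega)|\ge-a .
\]
\end{assumption}

\begin{assumption}[Poles]\label{ass:pole}
Here $d=1$. For some $a'>a$, the function $g$ is meromorphic near the strip $|\Im z|\le a'$. It has finitely many poles in that strip, all on $|\Im z|=a$, and their maximal order is $\nu\ge1$. Moreover, $|g(x+iy)|\le Cg(x)$ for $|y|\le a'$ and large $|x|$.
\end{assumption}

We call these the \emph{general case} and the \emph{pole case}. Examples of both appear in Section~\ref{sec:models}.

\subsection{Critical Frequency and Wave Packets}

\begin{definition}[Critical scales]\label{def:scales}
In the general case put $k=2a/t$. In the pole case put $k=2a/t-\frac{\nu-1}{a}\log\frac1t$. In both cases put
\[
\eps=e^{-tk^2/2},\qquad T_\beta=\eps^{-2}.
\]
\end{definition}

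Thus $T_\beta=e^{8a^2\beta}$ in the general case. In the pole case,
\begin{equation}\label{eq:scales}
\eps\asymp k^{\nu-1}e^{-ak},\qquad T_\beta\asymp\beta^{-4(\nu-1)}e^{8a^2\beta}.
\end{equation}

\begin{remark}[Interpretation through the relaxation kernel]\label{rem:kernel}
Heuristically, at a slowly varying state the kernel $\G$ of~\cite{Wang} acts as convolution with $\gamma_{2t}$. Frequency $\xi$ then relaxes at rate $e^{-t|\xi|^2}$ towards the amplitude $e^{t|\xi|^2/2}\hat p(\xi)$. At $|\xi|=k$ this amplitude reaches order one, the most that positivity allows. The time $T_\beta$ is the relaxation time of that frequency.
\end{remark}

For $s>0$ and $0\le\tau s<1$, define the wave packet
\[
E^\tau_{\omega,s}(x)=(1-\tau s)^{-d/2}
\exp\frac{\tau|\omega|^2/2+i\omega\cdot x-s\,x\cdot x/2}{1-\tau s},
\]
and write $E_{\omega,s}=E^0_{\omega,s}$. Completing the square gives, for every probability law $q$,
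\begin{equation}\label{eq:packet}
E^\tau_{\omega,s}*\gamma_\tau=E_{\omega,s},
\qquad
\Bigl|\int Z_qE_{\omega,s}\Bigr|\le\exp\Bigl(-\frac{t|\omega|^2}{2(1+ts)}\Bigr).
\end{equation}

\section{The Smooth Stage}
\label{sec:smooth}

By \eqref{eq:entropy}, the divergence of the iterates from $\T\tilde q$ grows by at most $\F(\tilde q)$ per step. We therefore look for a density close to $p$ with very small free energy. It is obtained by deconvolving $p$ up to a frequency just below $k$.

\subsection{Almost Optimal Smooth States}

\begin{lemma}[Smooth states]\label{lem:states}
In each of the following situations there is a density $\tilde q$, depending on $t$, such that $\mu=\T\tilde q$ satisfies $ce^{-C|y|^2}\le\mu(y)\le Cp(y)$ and the stated bounds hold.
\begin{enumerate}[label=(\alph*)]
\item For fixed $\eta>0$: $\F(\tilde q)\le e^{-(4a^2-\eta)/t}$ and $\mu/p\to1$ pointwise.
\item In the pole case: $\F(\tilde q)\le C\eps^2$.
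\item In the pole case, given $\Lambda\to\infty$: $\F(\tilde q)\le\Lambda\eps^2$ and $\mu/p\to1$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1 (Packet coefficients).}
Put $\tau=t/(1-\kappa t)$ and $W^\tau(x,\omega)=(g*E^\tau_{\omega,1})(x)$. For (a), let $\Phi(u)=e^{-bu}$, with $b<a$ chosen below. For (b) and (c), let $\Phi(u)=(1+u)^{\nu-1}e^{-au}$. We claim that
\begin{equation}\label{eq:W}
|W^0(x,\omega)|\le Cg(x)\Phi(|\omega|),\qquad
|W^\tau(x,\omega)|\le Cg(x)e^{t|\omega|^2/2}\Phi(|\omega|),
\end{equation}
the first for all $\omega$ and the second for $|\omega|\le2a/t$.

In the latter range, $\tau|\omega|^2/(1-\tau)=t|\omega|^2+O(1)$. For (a), shift the contour by $ib\,\omega/|\omega|$ and use \eqref{eq:basic}. In the pole case, shift it by $ia'\operatorname{sgn}\omega$. Apart from the factor $e^{t|\omega|^2/2}$, a pole $z_l$ contributes at most
\[
C(1+|\omega|+|x|)^{\nu-1}e^{-a|\omega|}e^{-(x-\Re z_l)^2/2}.
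\]
Since $g(x)\ge ce^{-C|x|}$, the claim follows.

\textit{Step 2 (Truncated deconvolution).}
Fourier inversion gives $g(x)=(2\pi)^{-d}\int W^0(x,\omega)\,d\omega$. For $K\le2a/t$ define the real function
\[
\rho(x)=(2\pi)^{-d}\int_{|\omega|\le K}W^\tau(x,\omega)\,d\omega .
\]
By \eqref{eq:packet} and \eqref{eq:W},
\[
\Delta:=\sup\Bigl|\frac{\rho*\gamma_\tau}{g}-1\Bigr|\le C\int_{|\omega|>K}\Phi(|\omega|)\,d\omega .
\]
For bounded $\omega$, \eqref{eq:basic} shows that $(W^\tau-W^0)/g\to0$ uniformly. Hence, for every fixed $M_0$ and $K\ge M_0$,
\begin{equation}\label{eq:rho}
\sup\Bigl|\frac\rho g-1\Bigr|\le o(1)
+C\int_{M_0\le|\omega|\le K}e^{t|\omega|^2/2}\Phi
+C\int_{|\omega|\ge M_0}\Phi .
\end{equation}

For (a), take $K=2b'/t$ with $b'<b<a$. The first integrand in \eqref{eq:rho} is at most $e^{-(b-b')|\omega|}$, so $\rho/g\to1$ uniformly. Also $\Delta\le e^{-2b'^2/t}$. We take $b'$ close to $a$.

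For (b) and (c), take $K=k-M$. The first integrand is at most $Ce^{-a|\omega|/5}$ for $|\omega|\le3k/4$. By \eqref{eq:scales}, it is at most $Ce^{-a(k-|\omega|)/2}$ for $3k/4\le|\omega|\le k$. Thus
\[
\sup|\rho/g-1|\le o(1)+Ce^{-aM/2},\qquad \Delta\le C_M\eps .
\]
For (b), fix $M$ so that $\frac12\le\rho/g\le2$. For (c), let $M\to\infty$ sufficiently slowly.

\textit{Step 3 (The Gaussian factor).}
Put $\lambda=\tau/t$ and $\bar q(y)=\lambda^{d/2}e^{-\kappa\lambda|y|^2/2}\rho(\lambda y)$. Completing the square gives
\[
(\bar q*\gamma_t)(x)=e^{-\kappa|x|^2/2}(\rho*\gamma_\tau)(x)=p(x)\bigl(1+O(\Delta)\bigr).
\]
So $\bar q$ has mass $1+O(\Delta)$. Let $\tilde q$ be its normalisation. Then $Z_{\tilde q}/p$ and $r_{\tilde q}$ equal $1+O(\Delta)$ uniformly. The identity
\begin{equation}\label{eq:Fform}
\F(q)=\int p\,\Bigl(\frac{Z_q}p-1-\log\frac{Z_q}p\Bigr)
\end{equation}
gives $\F(\tilde q)\le C\Delta^2$. Finally,
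\[
\frac{\bar q(y)}{p(y)}=\frac{\rho(\lambda y)}{g(\lambda y)}\cdot
\lambda^{d/2}e^{-\kappa(\lambda-1)|y|^2/2}\,\frac{g(\lambda y)}{g(y)} .
\]
The second factor tends to $1$ pointwise. It equals $1$ if $\kappa=0$, and it is uniformly bounded by \eqref{eq:basic} if $\kappa>0$. The lower bound on $\mu$ follows from $\rho\ge g/2$.
\end{proof}

\subsection{Metastability}

Summing \eqref{eq:entropy} gives
\begin{equation}\label{eq:sum}
\KL(\mu\|q_n)+\sum_{j<n}\F(q_j)\le\KL(\mu\|q_0)+n\F(\tilde q).
\end{equation}
The first term on the right is bounded, because $\mu\le Cp$ and $\KL(p\|q_0)<\infty$. By \eqref{eq:descent}, $\F(q_j)$ is nonincreasing. With $N=1+n\eps^2+n\F(\tilde q)$ we obtain
\begin{equation}\label{eq:energy}
\KL(\mu\|q_n)+\sum_{j<n}\F(q_j)\le CN,\qquad \F(q_n)\le\frac Cn+\F(\tilde q).
\end{equation}

\begin{theorem}[Metastability]\label{thm:meta}
Under Assumption~\ref{ass:analytic}, let $n_\beta\le e^{\theta\beta}$ with $\theta<8a^2$. Then
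\[
\max_{1\le n\le n_\beta}\|q_n-p\|_{\TV}\to0 .
\]
In the pole case this holds whenever $n_\beta/T_\beta\to0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:states}(a) or (c) provides a state with $n_\beta\F(\tilde q)\to0$ and $\mu/p\to1$ boundedly. Dominated convergence gives $\KL(\mu\|q_0)\to\KL(p\|q_0)$ and $\|\mu-p\|_{\TV}\to0$. Since $Z_{q_0}\to q_0$ in $L^1$, lower semicontinuity gives $\liminf\F(q_0)\ge\KL(p\|q_0)$. Keeping only the term $j=0$ in \eqref{eq:sum}, we find
\[
\KL(\mu\|q_n)\le o(1)+n_\beta\F(\tilde q)\qquad(1\le n\le n_\beta).
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{corollary}[Stopping rules]\label{cor:stop}
Fix $0<\theta<8a^2$. Stop at the first $n\ge1$ with $\F(q_n)-\F^*\le e^{-\theta\beta}$, or at the first $n\ge1$ with $\KL(q_{n+1}\|q_n)\le e^{-2\theta\beta}$. For either rule, the output tends to $p$ in total variation.
\end{corollary}

\begin{proof}
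Take $\theta<\theta'<8a^2$ and $n'=\lceil e^{\theta'\beta}\rceil$. By \eqref{eq:energy} and Lemma~\ref{lem:states}(a), $\F(q_{n'})\le C/n'$. By \eqref{eq:descent}, some $j\in[n',2n']$ has $\KL(q_{j+1}\|q_j)\le C/n'^2$. Both rules therefore stop by step $2n'$, and Theorem~\ref{thm:meta} applies.
\end{proof}

\section{The Accumulated Residual}
\label{sec:residual}

Just above the critical frequency, the source has a Fourier component that no output law can reproduce. This component is present in the residual $p-Z_{q_j}$ at every step, and its phase stays in a fixed sector. It therefore accumulates linearly. This section makes that statement precise and relates the accumulated residual to the iterates.

\subsection{An Unreachable Frequency}

\begin{lemma}\label{lem:unreachable}
There are $\omega$ and $s$, depending on $t$, such that
\begin{equation}\label{eq:half}
\Bigl|\int Z_qE_{\omega,s}\Bigr|\le\tfrac12|P_s(\omega)|\qquad\text{for every probability law }q,
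\end{equation}
with the following further properties.
\begin{enumerate}[label=(\alph*)]
\item In the general case, for each fixed small $\eta>0$,
\[
c\eta\le ts\le C\eta,\qquad k\le|\omega|\le k+C\eta/t,\qquad |P_s(\omega)|\ge\eps e^{-C\eta/t},
\]
where $c$ and $C$ do not depend on $\eta$.
\item In the pole case, $s=1$, $\omega=k+O(1)$ and $|P_1(\omega)|\ge c\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\eta\le a/2$, $K=(2a+\eta)/t$ and $s=\eta K/(8a^2)$. Assumption~\ref{ass:sing} provides $|\omega|\ge K$ with $|P_s(\omega)|\ge e^{-(a+o(1))K}$. Since $ts\le3\eta/(8a)$, the number $tK/(2(1+ts))$ is a constant greater than $a$. So \eqref{eq:packet} gives \eqref{eq:half}. The upper bound on $|\omega|$ follows from \eqref{eq:Pdecay} with $b=a-\eta$.

(b) Moving the contour to $\Im z=a'$ gives
\[
P_1(\omega)=\omega^{\nu-1}e^{-a\omega}\bigl(A(\omega)+o(1)\bigr),\qquad\omega\to+\infty .
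\]
Here $A(\omega)=\sum_lA_le^{i\omega\Re z_l}$, the sum runs over the upper poles of order $\nu$, and every $A_l\ne0$. The function $A$ is almost periodic and not identically zero. Hence every interval of some fixed length $L_0$ contains a point at which $|A|\ge c$.

Choose such a point $\omega=k+\zeta$ with $\zeta\in[M,M+L_0]$. By \eqref{eq:scales}, $|P_1(\omega)|\ge c\eps e^{-a\zeta}$. Since $tk\to2a$, the bound in \eqref{eq:packet} is at most $C\eps e^{-3a\zeta/2}$. These constants do not depend on $M$, so a large fixed $M$ gives \eqref{eq:half}.
\end{proof}

\begin{corollary}[Freezing time and the Shannon bound]\label{cor:gap}
In the general case $T_\beta\F^*=e^{o(\beta)}$. In the pole case $T_\beta\F^*\asymp1$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:states} gives the upper bounds. By \eqref{eq:half}, $\|p-Z_q\|_1\ge\frac12|P_s(\omega)|$ for every $q$. Pinsker's inequality gives the lower bounds.
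\end{proof}

\subsection{Holomorphic Representation of the Iterates}

Put $m=\lceil1/\eps\rceil$ and $R=t^{-1/4}$. By Theorem~\ref{thm:meta},
\begin{equation}\label{eq:qm}
\|q_m-p\|_{\TV}\to0 .
\end{equation}
Let $n\ge2m$. From now on, sums over $j$ run over $m\le j<n$. Define
\[
f_j=\Bigl(\frac p{Z_{q_j}}-1\Bigr)\mathbf 1_{\{|x|\le R\}},\qquad
u_j=f_j*\gamma_t,\qquad f=\sum_jf_j,\qquad U=\sum_ju_j .
\]
The functions $u_j$ are entire. Since $|\gamma_t(x+iy)|=e^{|y|^2/2t}\gamma_t(x)$,
\begin{equation}\label{eq:ucomplex}
|u_j(x+iy)|^2\le e^{|y|^2/t}\,(f_j^2*\gamma_t)(x).
\end{equation}

\begin{lemma}[Representation]\label{lem:rep}
Let $N$ be defined from any state of Lemma~\ref{lem:states}. There is $c_1>0$, independent of that choice, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\sup|f_j|\le e^{-c_1/t}$.
\item $\sum_j\int pf_j^2\le CN$, \ $\|f\|_{L^2(p)}\le C\sqrt{nN}$, \ and \ $\sup\sum_jf_j^2*\gamma_t\le e^{o(1/t)}N$.
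\item On the real ball $|y|\le R/4$,
\[
\Bigl|\log\frac{q_n}{q_m}-\sum_j\log(1+u_j)\Bigr|\le n\exp(-t^{-4/3}).
\]
\item For $(\omega,s)$ as in Lemma~\ref{lem:unreachable},
\[
\Bigl|\int pfE_{\omega,s}\Bigr|\ge\frac n4|P_s(\omega)|-CN-C\sqrt{nN}\,e^{-sR^2/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Z_j=Z_{q_j}$.

(a) Apply \eqref{eq:energy} with one fixed state for which $\F(\tilde q)\le\eps$. For $j\ge m$ we get $\F(q_j)\le C\eps$, and hence $\|Z_j-p\|_1\le C\eps^{1/2}$. On $|x|\le R+1$, both $Z_j$ and $p$ have Lipschitz constant $e^{o(1/t)}$. It follows that $|Z_j-p|\le e^{-c/t}$ on $|x|\le R$. On that ball, $p\ge ce^{-CR^2}=e^{-o(1/t)}$.

(b) By (a) and \eqref{eq:Fform}, $\int pf_j^2\le C\F(q_j)$. The first bound now follows from \eqref{eq:energy}, and the second from the Cauchy--Schwarz inequality. For the third, use $\gamma_t\le t^{-d/2}$ and the lower bound on $p$.

(c) Let $|x|>R$ and $x'=Rx/|x|$. By (a), $Z_j(x')\ge e^{-o(1/t)}$. Points at distance more than $1$ from $x'$ contribute at most $t^{-d/2}e^{-1/2t}$ to $Z_j(x')$. So $q_j$ gives mass at least $e^{-o(1/t)}$ to the unit ball around $x'$, and
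\[
Z_j(x)\ge e^{-o(1/t)}\exp\bigl(-(|x|-R+1)^2/2t\bigr).
\]
For $|y|\le R/4$ we have $|x-y|\ge|x|-R+3R/4$. Therefore $\gamma_t(x-y)/Z_j(x)\le e^{-R^2/5t}$. The integral of $\gamma_t(x-y)$ over $|x|>R$ obeys the same bound. Consequently
\[
r_{q_j}(y)=1+u_j(y)+O(e^{-R^2/5t}).
\]
Take logarithms and sum, using $q_n/q_m=\prod_jr_{q_j}$ and $R^2/t=t^{-3/2}$.

(d) By \eqref{eq:half},
\[
\Bigl|\sum_j\int(p-Z_j)E_{\omega,s}\Bigr|\ge\frac{n-m}2|P_s(\omega)|\ge\frac n4|P_s(\omega)| .
\]
On $|x|\le R$ we have $pf_j-(p-Z_j)=Z_jf_j^2\le2pf_j^2$, which costs at most $CN$ in total. The region $|x|>R$ costs at most $e^{-sR^2/2}\sum_j\|p-Z_j\|_1$. By Pinsker's inequality and \eqref{eq:energy}, the last sum is at most $C\sqrt{nN}$.
\end{proof}

\section{The Arrhenius Law}
\label{sec:arrhenius}

The accumulated residual has size about $n\eps$ at a frequency near $k$. The BA update smooths it once more, which costs a second factor $\eps$. The logarithm of the iterate therefore oscillates with amplitude about $n\eps^2=n/T_\beta$. We show that it does so on a set whose measure is bounded below.

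\begin{theorem}[Arrhenius law]\label{thm:arrhenius}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:sing} hold, in any dimension.
\begin{enumerate}[label=(\Alph*)]
\item If $\theta<8a^2$, then $\max_{1\le n\le e^{\theta\beta}}\|q_n-p\|_{\TV}\to0$.
\item If $\theta>8a^2$, there are $c(\theta)>0$ and $w(\theta)>0$ such that, for all large $\beta$ and all $n\ge e^{\theta\beta}$, the set
\[
\bigl\{y:\ q_n(y)\le p(y)\exp(-e^{c(\theta)\beta})\bigr\}
\]
has $p$-probability at least $w(\theta)$. In particular, $\|q_n-p\|_{\TV}\ge w(\theta)-o(1)$.
\item One can take $w(\theta)\to1$ as $\theta\to\infty$.
\end{enumerate}
\end{theorem}

The proof uses the following lemma, which is proved in Appendix~\ref{app:average}.

\begin{lemma}[Averaging]\label{lem:average}
For $b>0$ there is a finite function $\Gamma$ on $(0,\infty)$, with $\Gamma(\varrho)\to1$ as $\varrho\to0$, that has the following property. If $\phi$ is holomorphic on $|\Im z|<b$, $|\phi|\le1$ and $\phi(0)\ne0$, then
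\[
\frac1{2\varrho}\int_{-\varrho}^{\varrho}\log\frac1{|\phi(x)|}\,dx\le\Gamma(\varrho)\log\frac1{|\phi(0)|}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:arrhenius}]
Part (A) is Theorem~\ref{thm:meta}. For the other parts, fix a small $\eta>0$ and let $n\ge T_\beta$. Use Lemma~\ref{lem:states}(a), so that $N\le3n\eps^2e^{\eta/t}$. Take $(\omega,s)$ from Lemma~\ref{lem:unreachable}(a). In this proof, constants in exponents do not depend on $\eta$, and $t$ is small in terms of $\eta$.

\textit{Step 1 (A large coefficient of $f$).}
Lemma~\ref{lem:rep}(d) gives $|\int pfE_{\omega,s}|\ge n\eps e^{-C\eta/t}$. Write
\[
p(x)e^{-s|x|^2/4}=\int\Theta(\zeta)e^{i\zeta\cdot x}\,d\zeta,
\qquad I(\xi)=\int fE_{\xi,s/2}.
\]
Then $\int pfE_{\omega,s}=\int\Theta(\zeta)I(\omega+\zeta)\,d\zeta$. By \eqref{eq:Pdecay}, $|\Theta(\zeta)|\le e^{-a|\zeta|/2+C\eta/t}$. By Lemma~\ref{lem:rep}(b) and \eqref{eq:basic}, $|I|\le C\sqrt{nN}\le n\eps e^{C\eta/t}$.

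If $C_1$ is a large constant, the range $|\zeta|>C_1\eta/t$ is therefore negligible. So some $\xi$ satisfies
\begin{equation}\label{eq:xi}
\bigl||\xi|-k\bigr|\le C\eta/t,\qquad |I(\xi)|\ge n\eps e^{-C\eta/t}.
\end{equation}

\textit{Step 2 (A large value of the logarithm).}
Fix $b_0\in(0,a]$ with $b_0^2<c_1$. By \eqref{eq:ucomplex} and Lemma~\ref{lem:rep}(a), $|u_j|\le\frac12$ on the tube $|\Im z|\le b_0$. On that tube, $H=\sum_j\log(1+u_j)$ is holomorphic and
\[
|H|\le n,\qquad |H-U|\le\sum_j|u_j|^2\le n\eps^2e^{(b_0^2+C\eta)/t}.
\]
Let $E=E^t_{\xi,s/2}$. By \eqref{eq:packet}, $I(\xi)=\int UE$. For $0\le b\le b_0$,
\[
\bigl|E(x+ib\,\xi/|\xi|)\bigr|\le\eps^{-1}e^{(-2ab+C\eta)/t}e^{-s|x|^2/4}.
\]
Shifting the contour with $b=b_0$ gives
\[
\Bigl|\int(H-U)E\Bigr|\le n\eps\,e^{(-ab_0+C\eta)/t}.
\]
For small $\eta$, this is negligible compared with \eqref{eq:xi}. Using the bound on $E$ with $b=0$, we conclude that
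\[
\int|H(x)|e^{-s|x|^2/4}\,dx\ge n\eps^2e^{-C\eta/t}.
\]
Since $|H|\le n$ and $s\ge c\eta/t$, the region $|x|>L$ is negligible for a suitable $L=L(\eta)$. Hence there is a point $x_*$ with
\[
|x_*|\le L,\qquad |H(x_*)|\ge n\,e^{-(4a^2+C\eta)/t}.
\]

\textit{Step 3 (From a point to a set).}
Let $\pi_\varrho$ be the law of $x_*+ue$, where $u$ is uniform on $[-\varrho,\varrho]$ and $e$ is an independent uniform unit vector. Its density on the ball $B(x_*,\varrho)$ is proportional to $|x-x_*|^{1-d}$. Apply Lemma~\ref{lem:average} to $z\mapsto H(x_*+ze)/n$, average over $e$, and use Markov's inequality. For every $V>0$,
\begin{equation}\label{eq:markov}
\pi_\varrho\bigl\{|H|\le ne^{-V/t}\bigr\}\le\Gamma(\varrho)\,\frac{4a^2+C\eta}{V}.
\end{equation}

Suppose $n\ge e^{\theta\beta}$ with $\theta>2V$. On the rest of $B(x_*,\varrho)$, Lemma~\ref{lem:rep}(c) gives
\[
|\log(q_n/q_m)|\ge\tfrac12e^{(\theta-2V)\beta}.
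\]
By \eqref{eq:qm}, $q_m/p\to1$ in probability. Also, $\{q_n/p>1/t\}$ has probability at most $t$. Outside a set of probability $o(1)$ the logarithm is therefore negative, and $q_n\le p\exp(-e^{c\beta})$.

For (B), choose $4a^2<V<\theta/2$. Then choose $\eta$ and $\varrho$ so small that the right side of \eqref{eq:markov} is less than $1$. The set just described then has Lebesgue measure bounded below and lies in a fixed ball. Its probability is bounded below as well.

For (C), fix $\eta$. Choose $\varrho$ so large that $B(x_*,\varrho)$ has probability close to $1$ whenever $|x_*|\le L$. On that ball, $p$ is at most a constant multiple of the density of $\pi_\varrho$. Now take $V$ large in \eqref{eq:markov}, and $\theta>2V$.
\end{proof}

\section{Exact Freezing Time on the Line}
\label{sec:exact}

In the pole case the preceding estimates lose only constant factors. There is also a new tool. After division by its carrier wave, the logarithm of the iterate is controlled on both edges of a strip of height about $2a$. Harmonic measure then spreads a lower bound from one point to every bounded interval.

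\begin{theorem}[Exact freezing time]\label{thm:exact}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:pole} hold. Along any sequence $\beta\to\infty$, and for any $n=n_\beta\ge1$:
\begin{enumerate}[label=(\Alph*)]
\item $\|q_n-p\|_{\TV}\to0$ if and only if $n/T_\beta\to0$.
\item $\|q_n-p\|_{\TV}\to1$ if and only if $n/T_\beta\to\infty$.
\item If $n/T_\beta\to\infty$, then for each $\delta>0$ there is $C$ such that, for large $\beta$,
\[
e^{-Cn/T_\beta}\le\frac{q_n(y)}{p(y)}\le e^{-n/(CT_\beta)}
\]
on a set of $p$-probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\subsection{Estimates in the Strip}

Suppose that $n\ge c_0T_\beta$ for a fixed $c_0>0$. Use Lemma~\ref{lem:states}(b), so that $N\le Cn\eps^2$. Define the entire functions
\[
Q=\tfrac12\sum_ju_j^2,\qquad\Psi=U-Q .
\]
By Lemma~\ref{lem:rep}(a) and (b), $\sum_j|u_j|^3=o(N)$ uniformly on $\R$. Lemma~\ref{lem:rep}(c) then gives
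\begin{equation}\label{eq:Psi}
\log(q_n/q_m)=\Psi+o(n\eps^2)\qquad\text{uniformly on }|x|\le R/4 .
\end{equation}

Put $h=tk$, so that $h\le2a$ and $h\to2a$. Let
\[
\Omega(z)=\exp\Bigl(-\cosh\frac z{2a}\Bigr),\qquad
G(z)=\frac{\Psi(z)\,e^{ikz}\,\Omega(z)}{n\eps^2}.
\]
Define $G_U$ and $G_Q$ in the same way from $U$ and $Q$, so that $G=G_U-G_Q$.

\begin{proposition}\label{prop:strip}
We have $\sup_{0\le y\le h}\int|G(x+iy)|\,dx\le C$. Moreover, every sequence $\beta\to\infty$ has a subsequence along which, for each $L$,
\begin{equation}\label{eq:logint}
\int_{-L}^{L}\log^+\frac{n\eps^2}{|\Psi(x)|}\,dx\le C_L .
\end{equation}
\end{proposition}

\begin{proof}
For $0\le y\le2a$ we have $|\Omega(x+iy)|\le\exp(-\frac12\cosh\frac x{2a})$. This decays faster than every Gaussian. Hence $|\Omega(\cdot+iy)|\le C\mu$ and $|\Omega(\cdot+iy)|*\gamma_t\le Cp$. For fixed $t$, the functions $G_U$ and $G_Q$ decay rapidly in the strip $0\le\Im z\le h$, which justifies the contour shifts below.

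\textit{Step 1 (Upper bounds).}
Put $v_t(x)=f(x)e^{ikx}/(n\eps)$. By Lemma~\ref{lem:rep}(b), $v_t$ is bounded in $L^2(p)$. Since $\gamma_t(x+ih)=\eps^{-1}e^{-ikx}\gamma_t(x)$ and $e^{-kh}=\eps^2$,
\begin{equation}\label{eq:top}
G_U(x+ih)=\Omega(x+ih)\,(v_t*\gamma_t)(x).
\end{equation}
So $G_U$ is bounded in $L^1$ on the upper edge. By \eqref{eq:ucomplex} and Lemma~\ref{lem:rep}(b),
\begin{equation}\label{eq:GQ}
\int|G_Q(x+iy)|\,dx\le Ce^{-y(h-y)/t},\qquad0\le y\le h .
\end{equation}

On the lower edge, use $\int\mu|\log(\mu/q)|\le\KL(\mu\|q)+1$ for $q=q_n$ and $q=q_m$. Together with \eqref{eq:energy} and \eqref{eq:Psi}, this gives $\int_{|x|\le R/4}|G|\le C$. For $|x|>R/4$ we have $|\Psi|\le2n$, and the integral of $\Omega$ over that region is $o(\eps^2)$.

Thus $G$ is bounded in $L^1$ on both edges. The function $y\mapsto\int|G(x+iy)|\,dx$ is convex, which proves the first claim. Cauchy's formula also gives $|G(x+ia)|\le C$.

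\textit{Step 2 (An interior lower bound).}
By Lemmas~\ref{lem:unreachable}(b) and~\ref{lem:rep}(d),
\[
\Bigl|\int p\,v_t\,e^{i(\omega-k)x-x^2/2}\,dx\Bigr|\ge c .
\]
Pass to a subsequence along which $\omega-k$ converges and $v_t\rightharpoonup v$ weakly in $L^2(p)$. Then $v\ne0$. The integrable function $v(x)\Omega(x+2ia)^2$ therefore has a nonzero integral against $e^{i\xi x}$ for some real $\xi$.

The integral $\int G_U(z)\Omega(z)e^{i\xi z}\,dz$ is the same along every horizontal line in the strip. By \eqref{eq:top} and weak convergence, it has a nonzero limit. Evaluate it on $\Im z=a$, where $G_Q$ is negligible by \eqref{eq:GQ}. We obtain
\[
\int|G(x+ia)|\,|\Omega(x+ia)|\,dx\ge c .
\]
As $|G(x+ia)|\le C$, there are bounded points $x_t$ with $|G(x_t+ia)|\ge c$.

\textit{Step 3 (Harmonic measure).}
The function $\log|G|$ is subharmonic and bounded above in the strip. Its value at $x_t+ia$ is therefore at most its boundary average against harmonic measure. Uniformly in $t$, the density of that measure is bounded above on both edges and bounded below on $[-L,L]$. By Step 1, $\log^+|G|$ contributes at most $C$. Hence $\int_{-L}^L\log^+(1/|G|)\le C_L$. Since $|G|\le|\Psi|/(n\eps^2)$ on $\R$, we obtain \eqref{eq:logint}.
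\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Suppose first that $n\ge c_0T_\beta$. By \eqref{eq:Psi} and \eqref{eq:logint},
\begin{equation}\label{eq:away}
\frac{T_\beta}{n}\Bigl|\log\frac{q_n}{q_m}\Bigr|\quad\text{is bounded away from zero in probability.}
\end{equation}
This holds along the whole sequence, because every subsequence has a further subsequence along which it holds. Next, for arbitrary $n$, \eqref{eq:energy} and the bounds on $\mu$ in Lemma~\ref{lem:states}(b) show that
\begin{equation}\label{eq:bounded}
\frac{|\log(q_n/p)|}{1+n/T_\beta}\quad\text{is bounded in probability.}
\end{equation}

If $n/T_\beta\to0$, then $\|q_n-p\|_{\TV}\to0$ by Theorem~\ref{thm:meta}. Otherwise $n\ge c_0T_\beta$ along a subsequence. There, \eqref{eq:qm} and \eqref{eq:away} prevent $q_n/p$ from tending to $1$ in probability. This proves (A).

If $n/T_\beta\to\infty$, then \eqref{eq:qm}, \eqref{eq:away} and \eqref{eq:bounded} show that $|\log(q_n/p)|$ has order $n/T_\beta$ in probability. The set $\{q_n/p>M\}$ has probability at most $1/M$, so the logarithm is negative with probability tending to $1$. This proves (C). It also gives $\|q_n-p\|_{\TV}=1-\int\min(p,q_n)\to1$.

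Finally, suppose $n/T_\beta$ is bounded along a subsequence. By \eqref{eq:bounded}, $q_n\ge cp$ on a set of probability at least $\frac12$, for some $c\in(0,1)$. So $\|q_n-p\|_{\TV}\le1-c/2$ there. This completes (B). \qed

\section{Shape of the Transition}
\label{sec:shape}

At times of order $T_\beta$, the iterate is neither close to $p$ nor singular with respect to it. The next theorem describes it near a typical point, on the scale $1/k$. We write $I_0(B)=\frac1{2\pi}\int_0^{2\pi}e^{B\cos u}\,du$.

\begin{theorem}[Von Mises ripple]\label{thm:shape}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:pole} hold, and let $n/T_\beta$ stay in a compact subset of $(0,\infty)$. Let $Y$ be a random point with a fixed, bounded, compactly supported density. Every sequence $\beta\to\infty$ has a subsequence along which the random functions
\[
u\longmapsto\frac{q_n(Y+u/k)}{p(Y)}
\]
converge in law, in $L^1_{\mathrm{loc}}(\R)$, to
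\[
u\longmapsto\frac{e^{B\cos(u+\alpha)}}{I_0(B)} .
\]
Here $\alpha$ and $B$ are random, and $0<B<\infty$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{app:shape}. In the rescaled limit, the logarithm of the density has no frequency above $1$, while the density has no nonzero frequency below $1$. Strict monotonicity of the exponential then forces the logarithm to be a sinusoid.

\begin{remark}
In the original variable, the wavelength is $2\pi/k\sim\pi/(2a\beta)$. It is much shorter than the noise scale $\sqrt t$, and it does not depend on the position or on $q_0$. The theorem does not identify the law of $B$.
\end{remark}

\section{Gaussian Sources and Explicit Models}
\label{sec:models}

We now verify the assumptions in examples. The first shows that the behaviour of the Gaussian source is not stable under small changes of the source.

\subsection{The Gaussian Source and Its Perturbations}

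\begin{proposition}\label{prop:gauss}
Let $p_\delta(x)\propto e^{-|x|^2/2}\bigl(1+\delta(1+|x|^2)^{-\ell}\bigr)$ on $\R^d$, with $\ell>d/2$.
\begin{enumerate}[label=(\alph*)]
\item For $\delta=0$, we have $\sup_{n\ge1}\|q_n-p_0\|_{\TV}\to0$.
\item For every $\delta>0$, Theorem~\ref{thm:arrhenius} applies with $a=1$. If $d=\ell=1$, Theorems~\ref{thm:exact} and~\ref{thm:shape} apply with $T_\beta=e^{8\beta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The law $\tilde q=\mathcal N(0,(1-t)I)$ is a fixed point with $\F(\tilde q)=0$, and $\tilde q/p_0\to1$ boundedly. The proof of Theorem~\ref{thm:meta} then applies to all $n\ge1$.

(b) For $|y|\le b<1$ and $z=x+iy$, we have $\Re(1+z\cdot z)\ge(1-b^2)(1+|x|^2)$. This gives Assumption~\ref{ass:analytic} with $\kappa=a=1$. The Fourier transform of $(1+|x|^2)^{-\ell}$ is a positive multiple of $|\xi|^{\ell-d/2}K_{\ell-d/2}(|\xi|)$, where $K$ is the modified Bessel function. It is positive and equals $e^{-(1+o(1))|\xi|}$ at infinity.

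Up to a constant, $P_{\sigma K}$ is the convolution of this transform with $\gamma_{\sigma K+1}$, plus a positive term. Restricting the convolution to the unit ball gives Assumption~\ref{ass:sing}. If $d=\ell=1$, the only singularities are simple poles at $\pm i$.
\end{proof}

The exponent does not depend on $\delta$. However small the perturbation, the smooth state has a finite lifetime at all sufficiently low temperatures.

\begin{remark}[The Gaussian spectrum]
For a Gaussian source of variance $\sigma^2>t$, the kernel $\G$ is the Mehler operator with correlation $1-t/\sigma^2$. Its eigenvalues $(1-t/\sigma^2)^j$ accumulate at zero. In~\cite{Wang} these numbers are assigned to $I-\G$. The quantity $1/(2\beta\sigma^2)$ found there is the gap at the top of the spectrum of $\G$, so it is not a contraction rate for BA.
\end{remark}

\subsection{Classical Sources}

The argument above, with $\kappa=0$, verifies Assumptions~\ref{ass:analytic} and~\ref{ass:sing} for the Student densities $p\propto(1+|x|^2)^{-\ell}$, $\ell>d/2$. Their Arrhenius exponent is $8$ in every dimension and for every number of degrees of freedom.

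The sources below satisfy Assumptions~\ref{ass:analytic} and~\ref{ass:pole}. For the last two, use $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Source & Density & $a$ & $\nu$ & Order of $T_\beta$\\
\midrule
Cauchy & $\frac1\pi(1+x^2)^{-1}$ & $1$ & $1$ & $e^{8\beta}$\\
Hyperbolic secant & $\frac1\pi\operatorname{sech}x$ & $\pi/2$ & $1$ & $e^{2\pi^2\beta}$\\
Logistic & $\frac14\operatorname{sech}^2(x/2)$ & $\pi$ & $2$ & $\beta^{-4}e^{8\pi^2\beta}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
\label{sec:conclusion}

For the analytic sources considered here, the smooth output law produced by BA at low temperature is metastable. Its lifetime is set by the nearest complex singularity of the source.

\medskip
\noindent\textbf{Summary of results.}
\begin{enumerate}[label=(\roman*)]
\item Under Assumptions~\ref{ass:analytic} and~\ref{ass:sing}, the smooth stage ends at time $e^{(8a^2+o(1))\beta}$, in every dimension and from every fixed start with $\KL(p\|q_0)<\infty$.
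\item In the pole case on the line, the freezing time is determined up to constants. It has the order of $1/\F^*$, and freezing is complete on that scale.
\item In the pole case, the transition passes through a von Mises ripple of wavelength asymptotic to $\pi/(2a\beta)$.
\end{enumerate}

\medskip
\noindent\textbf{Limitations.}
For $d\ge2$ we have not shown that almost all of the mass freezes at the exponent $8a^2$. Sources with real singularities, such as the uniform and Laplace laws, fall outside our assumptions. We have not treated the continuous-time flow or discretised implementations.

\medskip
\noindent\textbf{Algorithmic implications.}
For these sources, BA finds the optimal value long before it shows any sign of a singular optimiser. By \eqref{eq:energy}, the free-energy error is $O(1/n)$ throughout the range $n\le e^{\theta\beta}$, $\theta<8a^2$. By Corollary~\ref{cor:stop}, even exponentially strict stopping rules return a law close to the source density. A numerically stationary smooth output is therefore not evidence that the optimal output law is smooth.

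\appendices

\section{Proof of the Averaging Lemma}
\label{app:average}

By the Riesz decomposition~\cite{Ransford}, $\log(1/|\phi|)$ is a nonnegative harmonic function plus a sum of Green functions $\mathfrak g(\cdot,z)$ of the strip, one for each zero $z$ of $\phi$. It suffices to prove the inequality for each term.

Let $\mathcal O$ be a connected open neighbourhood of $[-\varrho,\varrho]$ with compact closure in the strip. For small $\varrho$, take the disc of radius $\sqrt\varrho$ about $0$. Harnack's inequality in $\mathcal O$ handles the harmonic term and all terms with $z\notin\mathcal O$. Its constant is $1+O(\sqrt\varrho)$ for small $\varrho$.

For $x,z\in\mathcal O$ we have $\mathfrak g(x,z)=-\log|x-z|+O(1)$, uniformly for small $\varrho$. The mean of $\log(|z|/|x-z|)$ over $x\in[-\varrho,\varrho]$ is at most $\log2$ if $|z|\ge2\varrho$, and at most $1+\log2$ otherwise. So the mean of $\mathfrak g(\cdot,z)$ is at most $\mathfrak g(0,z)+C$.

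Finally, $\mathfrak g(0,z)$ is bounded below on $\mathcal O$ by a positive constant. For small $\varrho$ it is at least $\frac12\log(1/\varrho)-C$. Thus $\Gamma(\varrho)$ is finite, and $\Gamma(\varrho)=1+O(1/\log(1/\varrho))$ as $\varrho\to0$. \qed

\section{Proof of the Shape Theorem}
\label{app:shape}

Write $X_t(z)=\Psi(Y+z/k)$ and $D_t(u)=q_n(Y+u/k)/p(Y)$. Recall that $n\eps^2\asymp1$. In this appendix, probabilities and expectations refer to $Y$ or to the limiting process.

\subsection*{The Logarithm Has No High Frequencies}

The function $\Psi$ is real on $\R$. Proposition~\ref{prop:strip} therefore gives $\E|X_t(z)|\le Ce^{|\Im z|}$ for small $t$, locally uniformly in $z$. So the laws of $X_t$ are tight in the space of entire functions. Pass to a subsequence along which \eqref{eq:logint} holds and $X_t$ converges in law to $X$.

The limit is real on $\R$. It is stationary, because the law of $Y+u/k$ tends to that of $Y$ in total variation. By \eqref{eq:logint}, $X(0)\ne0$ almost surely.

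We also have $\E|X(z)|\le Ce^{|\Im z|}$. Suppose $\hat\varphi\in C_c^\infty$ is supported in $(1,\infty)$ or in $(-\infty,-1)$. Moving the contour towards infinity on the side where $\varphi$ decays gives $\E|\int X\varphi|=0$. Hence $X$ is almost surely a tempered function with spectrum in $[-1,1]$.

By \eqref{eq:qm}, $q_m(Y+u/k)/p(Y)\to1$ in $L^1_{\mathrm{loc}}$, in probability. With \eqref{eq:Psi}, this shows that $D_t\to e^X$ in law in $L^1_{\mathrm{loc}}$.

\subsection*{The Density Has No Low Frequencies}

By \eqref{eq:energy} and Pinsker's inequality, $\|Z_{q_n}-p\|_1\le C\eps$. Therefore
\[
|\hat q_n(\xi)-\hat p(\xi)|\le C\eps\,e^{t\xi^2/2}+(e^{t\xi^2/2}-1)|\hat p(\xi)| .
\]
Fix $\delta>0$. By \eqref{eq:Pdecay} with $s=0$ and $b>(1-\delta)a$, the integral of the right side over $|\xi|\le(1-\delta)k$ tends to zero. For $\hat\varphi\in C_c^\infty(-1,1)$, it follows that
\[
\int\varphi(u)\,(q_n-p)(y+u/k)\,du\to0\qquad\text{uniformly in }y .
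\]
The density $p$ is bounded and uniformly continuous. Taking $\varphi\ge0$ shows that $\int_u^{u+1}D_t\le C$ for all $u$, with a deterministic constant. We may therefore pass to the limit. Almost surely,
\begin{equation}\label{eq:gap}
\sup_u\int_u^{u+1}e^X\le C,\qquad
\int\varphi\,e^X=\int\varphi\quad\text{for all }\hat\varphi\in C_c^\infty(-1,1).
\end{equation}

\subsection*{Rigidity}

By the mean ergodic theorem, the limits
\[
a_l=\lim_{S\to\infty}\frac1S\int_0^SX(u)e^{-ilu}\,du,\qquad l=0,\pm1,
\]
exist in $L^1$. Put $X^0(u)=\sum_la_le^{ilu}$ and $X^1=X-X^0$. These processes are real and jointly stationary. We show that $X^1=0$.

Let $\chi\in C_c^\infty(-1,1)$ be even and equal to $1$ near $0$. For small $\delta$, define $J_\delta$ by
\[
\hat J_\delta(\xi)=\chi\bigl((\xi-1)/\delta\bigr)+\chi\bigl((\xi+1)/\delta\bigr),
\]
and set $V_\delta=X^1*J_\delta$. The mean ergodic theorem gives $\E|V_\delta(0)|\to0$ as $\delta\to0$. All the $V_\delta$ are reproduced by convolution with one fixed Schwartz function, so also $\E\sup_{[0,1]}|V_\delta|\to0$.

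Since $X^1$ has spectrum in $[-1,1]$, we have $X^1-V_\delta=X^1*\varphi_\delta$. Here $\hat\varphi_\delta\in C_c^\infty(-1,1)$ is the restriction of $1-\hat J_\delta$ to $(-1,1)$.

Fix $M$, and let $\mathcal A$ be the shift-invariant event $\{|a_0|+|a_1|\le M\}$. Let $D$ be either $e^X$ or $e^{X^0}$. On $\mathcal A$, the integrals of $D$ over unit intervals are uniformly bounded, and $\int\varphi_\delta D=\bar D$ is bounded and shift-invariant. For $e^X$ this is \eqref{eq:gap}; for $e^{X^0}$ it follows from $2\pi$-periodicity. Stationarity gives
\[
\E\bigl[\mathbf 1_{\mathcal A}\,(X^1*\varphi_\delta)(0)\,D(0)\bigr]
=\E\bigl[\mathbf 1_{\mathcal A}\,X^1(0)\,\bar D\bigr]=0,
\]
because $X^1$ has ergodic mean zero. Stationarity also gives
\[
\E\bigl[\mathbf 1_{\mathcal A}|V_\delta(0)|D(0)\bigr]
=\E\Bigl[\mathbf 1_{\mathcal A}\int_0^1|V_\delta|D\Bigr]\to0 .
\]
Thus $\E[\mathbf 1_{\mathcal A}X^1(0)D(0)]=0$ for both choices of $D$. Subtracting,
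\[
\E\Bigl[\mathbf 1_{\mathcal A}\bigl(X(0)-X^0(0)\bigr)\bigl(e^{X(0)}-e^{X^0(0)}\bigr)\Bigr]=0 .
\]
The integrand is nonnegative and vanishes on $\mathcal A$ only when $X(0)=X^0(0)$. Letting $M\to\infty$ and using stationarity, we obtain $X(u)=a_0+B\cos(u+\alpha)$, with $B=2|a_1|$.

By \eqref{eq:gap}, $e^X$ has mean $1$, so $e^{-a_0}=I_0(B)$. If $B=0$, then $X\equiv0$, and this event has probability zero. \qed

\end{document}
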